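# Quadratic convex reformulation of binary quadratically constrained quadratic programs with a sublinear number of constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how many constraints are needed in a quadratic convex reformulation (QCR) of a binary quadratically constrained quadratic program. For a program with $n$ binary variables and $J$ inequality constraints, the surrogate method of Zheng, Pan and Cui reaches the Lagrangian bound with $J+1$ constraints. We remove the dependence on $J$ by using auxiliary continuous variables. For every feasible program with rational data and every $1\le k\le n$, we give a QCR with the same binary variables and $3\lceil n/k\rceil+3$ convex quadratic inequalities in total, whose continuous relaxation is at least as tight as the Lagrangian bound. One inequality is a surrogate obtained from the usual semidefinite program. The others are built in time polynomial in $2^k$ and the input length. Hence $O(n/\log n)$ constraints and polynomially many variables suffice, however large $J$ is. Without auxiliary variables, $(1-o(1))J$ constraints can be necessary when $\log J=o(n)$. For feasible sets with $2^{\Omega(n)}$ points, the order $n/\log n$ is optimal among formulations that use $n^{O(1)}$ continuous variables and represent all products $x_ix_j$ linearly.

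**Keywords** Binary QCQP · Quadratic convex reformulation · Surrogate constraint · Linearization · Semidefinite programming

## 1 Introduction

We are concerned with the binary quadratically constrained quadratic program

$$
\begin{aligned}
(QCP)\qquad \min\ & f(x)=x^TQ_0x+c_0^Tx\\
\text{s.t. } & g_j(x)=x^TQ_jx+c_j^Tx+h_j\le 0,\quad j=1,\dots,J,\\
& x\in\{0,1\}^n,
\end{aligned}
$$

where the symmetric matrices $Q_j$ may be indefinite. Linear constraints are included among the $g_j$. A *quadratic convex reformulation* (QCR) of $(QCP)$ is a problem

$$
\min\{\hat f(x,y)\mid q_l(x,y)\le0,\ l=1,\dots,m,\ \ x\in\{0,1\}^n,\ y\in\mathbb R^r\},
$$

where $\hat f$ and the $q_l$ are convex and of degree at most two. A binary $x$ must extend to a feasible pair $(x,y)$ exactly when it is feasible for $(QCP)$, and the least value of $\hat f$ over these extensions must be $f(x)$. The number $m$ counts linear and nonlinear inequalities alike. The continuous relaxation replaces $\{0,1\}^n$ by $[0,1]^n$.

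Convexification by the identities $x_i^2=x_i$ goes back to Hammer and Rubin [9]. Billionnet, Elloumi and Plateau [5] chose the perturbation by semidefinite programming (SDP). For quadratically constrained problems, Billionnet, Elloumi and Lambert [4] added product variables and the McCormick inequalities [15]. This gives the bound known as SDP+RLT, with $J+O(n^2)$ constraints. Galli and Letchford [7] reached the Lagrangian bound with at most one additional variable. Zheng, Pan and Cui [21] reached it in the original variables, for a linear objective, by convexifying the given constraints and appending one surrogate constraint.

Other work uses several diagonal perturbations [6, 16], economizes on the linearization when linear equations are present [14], or combines QCR with facial reduction [11]. These methods retain each given inequality in some form. Classical aggregation [8] does merge constraints, but it applies to integer equations, so inequalities require new integer slack variables.

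### 1.1 Research motivation and main contribution

The method of [21] pays one extra constraint for the Lagrangian bound. That bound is carried by the surrogate alone, and the other $J$ constraints are needed only to exclude infeasible binary points. Since $J$ may be much larger than $n$, we ask whether a few convex constraints can do this job without new integer variables.

Our results are as follows.

- For rational data and $1\le k\le n$, every feasible instance has a QCR with $3\lceil n/k\rceil+3$ constraints whose relaxation is at least as tight as the Lagrangian bound. Apart from the surrogate, it is built in time polynomial in $2^k$ and the input length (Theorem 4). With polynomially many continuous variables, the count $J+1$ of [21] thus improves to $\min\{J+1,\,O(n/\log n)\}$.
- Auxiliary variables are necessary for such a saving. Without them, $(1-o(1))J$ constraints are needed in the worst case when $\log J=o(n)$ (Theorem 1).
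- All products $x_ix_j$ can be linearized on $\{0,1\}^n$ by $\lceil n/k\rceil+1$ convex quadratic inequalities (Theorem 2). With $r$ auxiliary variables, $n^3\le r\le2^n$, the least possible number is $\Theta(n/\log r)$ (Theorem 5 and Corollary 2).

The lower bound in the last item concerns formulations that linearize all products, as ours do. We do not prove it for arbitrary QCRs.

Several ingredients are borrowed. The surrogate is that of [21]. Feasibility is encoded by Barrington's theorem [2], and the resulting computation is checked by a sum of squares of Feynman–Kitaev type [13]. Circuits have long been encoded by linear programs, with a number of inequalities proportional to the circuit size; see, for example, [10]. Attaching a subspace to each literal is the idea of span programs [12]. The lower bound uses the fact that few quadratic constraints give few multipliers, as in [3], together with Warren's theorem [19]. The new step is to let a constant number of constraints serve a whole block of $k$ binary variables, through multipliers that take up to $2^k$ values.

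Section 2 constructs the constraints. Section 3 adds the surrogate and proves the main theorem. Section 4 contains the lower bound for linearizations, and Section 5 discusses the limits of the results.

*Notations* We write $v(\cdot)$ for an optimal value, $e$ for the all-ones vector, and $A\bullet X=\operatorname{trace}(AX)$. Logarithms are to base 2. We assume $n\ge2$. For rational data, $L\ge n+J$ denotes the encoding length of $(QCP)$.

## 2 Describing the feasible set by few convex constraints

We first show why the original variables do not suffice. We then linearize the products, and finally absorb the constraints $g_j\le0$.

### 2.1 The obstacle in the original variables

Let $\tau(n)$ be the number of sets $\{x\in\{0,1\}^n\mid q(x)\le0\}$ with $q$ of degree at most two. Baldi and Vershynin [1] proved that $\log\tau(n)=(1+o(1))n^3/2$.

**Theorem 1** *Let $J=J(n)\ge1$ satisfy $\log J=o(n)$. There are instances of $(QCP)$ with $n$ variables, $J$ constraints and integer coefficients of $O(n^2\log n)$ bits, such that every description of the feasible set by quadratic inequalities in $x\in\{0,1\}^n$ has at least $(1-o(1))J$ inequalities.*

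*Proof* Put $h=\lceil\log J\rceil$ and write $x=(x',x'')$ with $x''\in\{0,1\}^h$. Choose distinct points $b_1,\dots,b_J\in\{0,1\}^h$. For quadratic functions $p_j(x')$, set

$$
g_j(x)=p_j(x')-M\,\|x''-b_j\|^2,
$$

where $M$ exceeds every value of every $p_j$ on $\{0,1\}^{n-h}$. The slice $x''=b_j$ of the feasible set is $\{p_j\le0\}$. We therefore obtain at least $\tau(n-h)^J$ different feasible sets. At most $\tau(n)^m$ sets can be described by $m$ quadratic inequalities. Hence one of our sets needs

$$
m\ge J\,\frac{\log\tau(n-h)}{\log\tau(n)}=(1-o(1))J.
$$

Finally, each $p_j$ can be replaced by a solution of the linear system requiring $p_j\le0$ on its set and $p_j\ge1$ at the other binary points. This system has $O(n^2)$ unknowns and data in $\{0,\pm1\}$. By Cramer's rule it has an integer solution with $O(n^2\log n)$ bits. □

### 2.2 Linearizing all products

**Definition 1** A *linearization* of $S\subseteq\{0,1\}^n$ consists of convex quadratic inequalities $q_l(x,y)\le0$, $l=1,\dots,m$, with $y\in\mathbb R^r$, and affine functions $Y_{ij}(x,y)$, $i<j$. For every $x\in S$ the inequalities must have a solution $y$, and every solution must satisfy $Y_{ij}(x,y)=x_ix_j$.

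Fix $1\le k\le n$ and put $K=2^k$. Partition $\{1,\dots,n\}$ into $\lceil n/k\rceil$ blocks of size at most $k$. For a block $B$, let $a_B\in\mathbb Z^n$ have the entries $1,2,\dots,2^{|B|-1}$ on $B$ and zeros elsewhere. The *key* of $B$ is

$$
\kappa_B=\kappa_B(x)=a_B^Tx .
$$

For binary $x$ it lies in $\mathcal K=\{0,\dots,K-1\}$, and its binary digits are the variables of the block. Throughout this section, $p$ ranges over the $K$ integers $n+1,\dots,n+K$.

**Lemma 1** *For every $\varphi:\mathcal K\to\mathbb Q$ there are rationals $\alpha_p$ such that*

$$
\varphi(\kappa)=\sum_p\frac{\alpha_p}{\kappa+p}\qquad(\kappa\in\mathcal K).
$$

*They can be computed in time polynomial in $K$, $\log n$ and the encoding length of $\varphi$.*

*Proof* This is a square linear system. If the sum vanishes on $\mathcal K$, its numerator has degree at most $K-1$ and has $K$ zeros. The sum then vanishes identically, so all its residues $\alpha_p$ are zero. Thus the system is nonsingular, and Gaussian elimination solves it. □

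Define the affine map and the positive definite diagonal matrices

$$
v_B(x)=(1,\ \kappa_B,\ x,\ e-x)\in\mathbb R^{2n+2},\qquad
D_{B,p}=\operatorname{Diag}(p^2-n,\ 1,\ e+2p\,a_B,\ e),
$$

and write $\|z\|_{B,p}^2=z^TD_{B,p}z$. The weights are chosen so that, for binary $x$,

$$
\|v_B(x)\|_{B,p}^2=(p^2-n)+\kappa_B^2+2p\kappa_B+n=(\kappa_B+p)^2. \tag{1}
$$

Also let

$$
\psi_B(x)=\kappa_B^2-K^2\sum_{i\in B}(x_i^2-x_i).
$$

This function equals $\kappa_B^2$ at binary points. It is concave because $\|a_B\|^2\le K^2$.

Introduce variables $z_{B,p}\in\mathbb R^{2n+2}$ and the convex quadratic constraints

$$
\sum_p\|z_{B,p}\|_{B,p}^2\le K\qquad\text{for each block }B, \tag{2}
$$

$$
\sum_B\sum_p\frac1p\Big(\|p\,z_{B,p}-v_B(x)\|_{B,p}^2-\psi_B(x)\Big)\le0. \tag{3}
$$

**Theorem 2** *For every binary $x$, the system (2)–(3) has the unique solution*

$$
z_{B,p}=\frac{v_B(x)}{\kappa_B+p}. \tag{4}
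$$

*It is a linearization of $\{0,1\}^n$ with $\lceil n/k\rceil+1$ constraints and $\lceil n/k\rceil2^k(2n+2)$ auxiliary variables.*

*Proof* Fix a binary $x$ and a pair $(B,p)$, and omit the subscripts. By (1), the vector (4) satisfies $\|z\|^2=1$ and $\|pz-v\|^2=\kappa^2$. So (4) satisfies all the constraints with equality.

For arbitrary $z$, expanding both sides and using (1) gives

$$
\frac1p\big(\|pz-v\|^2-\kappa^2\big)+\kappa\big(\|z\|^2-1\big)
=(\kappa+p)\Big\|z-\frac{v}{\kappa+p}\Big\|^2. \tag{5}
$$

Sum (5) over $B$ and $p$. Since $\kappa_B\ge0$, the sum of the left sides is nonpositive at every solution of (2)–(3). Hence all squares on the right vanish, which is (4).

Among the coordinates of (4) are $1/(\kappa_B+p)$ and $x_j/(\kappa_B+p)$ for every $j$. Take the block $B$ containing $i$, and apply Lemma 1 to the binary digit of $\kappa_B$ that equals $x_i$. Then

$$
x_ix_j=\sum_p\alpha_p\,\frac{x_j}{\kappa_B+p},
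$$

which is the value of a linear function $Y_{ij}(z)$. □

In the same way, every $\varphi:\mathcal K\to\mathbb Q$ gives a linear function of $z$ whose value at (4) is $\varphi(\kappa_B)$. We denote it by $[\varphi]_B(z)$.

### 2.3 Absorbing the original constraints

After Theorem 2, the constraints $g_j\le0$ could be written as $J$ linear inequalities. We now replace them by $2\lceil n/k\rceil+1$ convex ones.

Barrington's theorem [2] states the following. Suppose a Boolean function is computed by a circuit of depth $d$ with negations and fan-in-two AND and OR gates. Then there is a list of $T\le4^d$ instructions $(i_t,\pi_{t,0},\pi_{t,1})$, with $\pi_{t,0},\pi_{t,1}$ in the symmetric group on five letters, such that

$$
\Pi_T(x)=\pi_{T,x_{i_T}}\cdots\pi_{1,x_{i_1}}
$$

is the identity exactly when the function is zero. The list is produced from the circuit in time polynomial in $4^d$.

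**Lemma 2** *For rational data, one can construct in time polynomial in $L$ a list of $T\ge1$ instructions such that $\Pi_T(x)$ is the identity if and only if the binary point $x$ is feasible for $(QCP)$.*

*Proof* Clear denominators. Each $g_j(x)$ is then a sum of $O(n^2)$ integers of polynomial length, each multiplied by at most two bits. Carry-save addition followed by a comparison decides whether $g_j(x)>0$ in depth $O(\log L)$; see [20]. The disjunction over $j$ adds depth $\lceil\log J\rceil$. Apply Barrington's theorem to this circuit. □

Index the unit vectors of $\mathbb R^{120}$ by the permutations of five letters. Let $R_{t,\beta}$ be the permutation matrix of left multiplication by $\pi_{t,\beta}$. Let $\sigma_0$ be the unit vector of the identity, and for binary $x$ put

$$
\sigma_t=R_{t,x_{i_t}}\sigma_{t-1},\qquad t=1,\dots,T.
$$

Thus $x$ is feasible if and only if $\sigma_T=\sigma_0$. Moreover,

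$$
\sigma_t^TR_{t,\beta}\,\sigma_{t-1}=
\begin{cases}1&\text{if }\pi_{t,\beta}=\pi_{t,x_{i_t}},\\0&\text{otherwise.}\end{cases} \tag{6}
$$

The point of (6) is that these inner products depend only on the bit $x_{i_t}$, and not on the earlier computation.

**Constants.** Let $l=(t,\beta)$ range over $\{1,\dots,T\}\times\{0,1\}$, and write $l\in B$ if $i_t\in B$. For $\kappa\in\mathcal K$, let $b_t(\kappa)$ be the binary digit of $\kappa$ at the position of $i_t$ in its block. Let $\mu_l(\kappa)$ be 1 if $b_t(\kappa)=\beta$, and 0 otherwise. By Lemma 1, write $\mu_l(\kappa)=\sum_p\alpha_{l,p}/(\kappa+p)$. Put

$$
C=1+\max_{l,p}|\alpha_{l,p}|,\qquad c_{l,p}=C-\alpha_{l,p},\qquad
\nu(\kappa)=\sum_p\frac{C}{\kappa+p},\qquad \delta=\frac1{64\,CK}.
$$

Then $1\le c_{l,p}\le2C$, $\nu(\kappa)>0$, and

$$
\mu_l(\kappa)=\nu(\kappa)-\sum_p\frac{c_{l,p}}{\kappa+p}. \tag{7}
$$

**Variables.** Introduce $s_1,\dots,s_{T-1}\in\mathbb R^{120}$ and $\xi_{l,p}\in\mathbb R^{120}$, and fix the constants $s_0=\sigma_0$ and $s_T=\delta^T\sigma_0$. Write $d_l=s_t-R_{t,\beta}s_{t-1}$ for $l=(t,\beta)$, and define

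$$
U_B=\sum_{l\in B}\|d_l\|^2,\qquad V_B=\sum_{l\in B}\sum_p c_{l,p}\|\xi_{l,p}\|^2,
$$

$$
E=(1-\delta)\sum_{t=1}^T\big(\|s_t\|^2-\delta\|s_{t-1}\|^2\big)
+\delta\sum_{l}\sum_pc_{l,p}\big(p\|\xi_{l,p}\|^2-2\xi_{l,p}^Td_l\big).
$$

The intended values of the variables are

$$
s_t=\delta^t\sigma_t,\qquad \xi_{l,p}=\frac{d_l}{\kappa_B+p}\quad(l\in B). \tag{8}
$$

**Constraints.** Let $\rho_l(\kappa)=\delta^{2t-2}(1-\delta)^2$ if $\pi_{t,\beta}=\pi_{t,b_t(\kappa)}$, and $\rho_l(\kappa)=\delta^{2t-2}(1+\delta^2)$ otherwise. By (6), the values (8) give $\|d_l\|^2=\rho_l(\kappa_B)$ for $l\in B$. Define on $\mathcal K$

$$
\bar U_B(\kappa)=\sum_{l\in B}\rho_l(\kappa),\qquad
\bar V_B(\kappa)=\sum_{l\in B}\sum_p\frac{c_{l,p}\,\rho_l(\kappa)}{(\kappa+p)^2},\qquad
H_B(\kappa)=\nu(\kappa)\bar U_B(\kappa)+\kappa\bar V_B(\kappa).
$$

We impose

$$
U_B\le[\bar U_B]_B(z),\qquad V_B\le[\bar V_B]_B(z)\qquad\text{for each block }B, \tag{9}
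$$

$$
E+\delta\sum_B[H_B]_B(z)\le0. \tag{10}
$$

**Theorem 3** *Let the data be rational. The system (2), (3), (9), (10) consists of $3\lceil n/k\rceil+2$ convex quadratic inequalities. It can be constructed in time polynomial in $2^k$ and $L$. For binary $x$, it has a solution $y=(z,s,\xi)$ if and only if $x$ is feasible for $(QCP)$. That solution is unique and is given by (4) and (8).*

*Proof* *Convexity.* Only $E$ needs attention. Completing squares gives

$$
E=(1-\delta)\sum_{t=1}^T\big(\|s_t\|^2-\delta\|s_{t-1}\|^2\big)
-\delta\sum_{l,p}\frac{c_{l,p}}p\|d_l\|^2
+\delta\sum_{l,p}c_{l,p}\,p\,\Big\|\xi_{l,p}-\frac{d_l}p\Big\|^2 .
$$

The last sum is convex. Write $s=(s_1,\dots,s_{T-1})$. The quadratic part of the first term is $(1-\delta)^2\|s\|^2$. The quadratic part of $\sum_l\|d_l\|^2$ is at most $8\|s\|^2$, and $\sum_pc_{l,p}/p\le2CK$. Since

$$
(1-\delta)^2\ge\tfrac14=16\,\delta CK,
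$$

the first two terms together are convex.

*An identity.* Fix a binary $x$ and write $R_t=R_{t,x_{i_t}}$. We claim that, for all $s$ and $\xi$,

$$
\begin{aligned}
E+\delta\sum_B\big(\nu(\kappa_B)U_B+\kappa_BV_B\big)
={}&\sum_{t=1}^T\|s_t-\delta R_ts_{t-1}\|^2\\
&+\delta\sum_B\sum_{l\in B}\sum_pc_{l,p}(\kappa_B+p)\Big\|\xi_{l,p}-\frac{d_l}{\kappa_B+p}\Big\|^2 .
\end{aligned} \tag{11}
$$

On the left, the terms belonging to one index $l\in B$ are $\delta$ times

$$
\nu(\kappa_B)\|d_l\|^2+\sum_pc_{l,p}\big((\kappa_B+p)\|\xi_{l,p}\|^2-2\xi_{l,p}^Td_l\big).
$$

Complete the squares in $\xi_{l,p}$. This produces the last sum in (11), and by (7) it leaves $\mu_l(\kappa_B)\|d_l\|^2$. For each $t$, the factor $\mu_l(\kappa_B)$ selects $\beta=x_{i_t}$. Since $R_t$ is orthogonal,

$$
(1-\delta)\big(\|s_t\|^2-\delta\|s_{t-1}\|^2\big)+\delta\|s_t-R_ts_{t-1}\|^2=\|s_t-\delta R_ts_{t-1}\|^2 .
$$

Summing over $t$ proves (11).

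*Necessity.* Suppose the system has a solution at a binary $x$. By Theorem 2, $z$ is given by (4), so each $[\varphi]_B(z)$ equals $\varphi(\kappa_B)$. The multipliers $\nu(\kappa_B)$ and $\kappa_B$ are nonnegative. By (9) and (10), the left side of (11) is therefore at most

$$
E+\delta\sum_BH_B(\kappa_B)\le0.
$$

All squares on the right of (11) vanish, which gives (8), including the case $t=T$. Hence $\delta^T\sigma_T=s_T=\delta^T\sigma_0$, and $x$ is feasible.

*Sufficiency.* If $x$ is feasible, then (8) is consistent with the constant $s_T$. At (4) and (8) we have $U_B=\bar U_B(\kappa_B)$ and $V_B=\bar V_B(\kappa_B)$, so (9) holds. The right side of (11) is zero, so (10) holds with equality.

*Size.* There are $O(Kn^2+KT)$ variables. By Lemma 1, the numbers $\alpha_{l,p}$, $C$ and $\delta$ have length polynomial in $K$ and $L$. The same is true of the powers of $\delta$ up to $\delta^{2T}$, and of the values of $\bar U_B$, $\bar V_B$ and $H_B$. One further application of Lemma 1 to each of these functions gives the linear forms in (9) and (10). □

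## 3 Tightness of the continuous relaxation bound

The Lagrangian bound of $(QCP)$ is the value of

$$
\begin{aligned}
(SDP_0)\qquad\min\ &Q_0\bullet X+c_0^Tx\\
\text{s.t. }&Q_j\bullet X+c_j^Tx+h_j\le0,\quad j=1,\dots,J,\\
&\operatorname{diag}(X)=x,\qquad \begin{pmatrix}1&x^T\\x&X\end{pmatrix}\succeq0 .
\end{aligned}
$$

The last line implies $0\le x\le e$, so this is the relaxation used in [21]. For $u\in\mathbb R^J_+$ and $w\in\mathbb R^n$, put

$$
\Lambda_{u,w}(x)=f(x)+\sum_{j=1}^Ju_jg_j(x)+\sum_{i=1}^nw_i(x_i^2-x_i).
$$

The dual SDP is

$$
(D)\qquad\sup\{\gamma\mid u\ge0,\ \ \Lambda_{u,w}(x)\ge\gamma\ \text{ for all }x\in\mathbb R^n\}.
$$

It is strictly feasible: take $u=e$, then $w$ large, and then $\gamma$ very negative. Hence $v(D)=v(SDP_0)$ by conic duality [18].

Using the linear functions $Y_{ij}$ of Theorem 2, define

$$
\hat f(x,y)=c_0^Tx+\sum_i(Q_0)_{ii}x_i+2\sum_{i<j}(Q_0)_{ij}Y_{ij}(z).
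$$

For a feasible point $(u,w,\gamma)$ of $(D)$, our reformulation is

$$
\begin{aligned}
(MP_k)\qquad\min\ &\hat f(x,y)\\
\text{s.t. }&(2),\ (3),\ (9),\ (10),\\
&\Lambda_{u,w}(x)-\hat f(x,y)\le0,\qquad\qquad(12)\\
&x\in\{0,1\}^n .
\end{aligned}
$$

When $f$ is linear, (12) is the surrogate constraint of [21], with the linear constraints included in the aggregation. Let $(\overline{MP}_k)$ denote the continuous relaxation.

**Theorem 4** *Let $(QCP)$ be feasible and have rational data, and let $1\le k\le n$.*

1. *For every feasible point $(u,w,\gamma)$ of $(D)$, problem $(MP_k)$ is a QCR with $3\lceil n/k\rceil+3$ constraints, and $v(\overline{MP}_k)\ge\gamma$.*
2. *An optimal solution of $(D)$ gives $v(\overline{MP}_k)\ge v(SDP_0)$. If $(D)$ has no optimal solution, the same conclusions hold with (12) replaced by $\hat f(x,y)\ge v(SDP_0)$.*
3. *The objective and all constraints other than (12) are rational, and are constructed in time polynomial in $2^k$ and $L$.*

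*Proof* The quadratic function $\Lambda_{u,w}$ is bounded below, so it is convex. As $\hat f$ is linear, (12) is convex.

By Theorem 3, an infeasible binary $x$ has no extension $y$. A feasible one has exactly one extension satisfying (2), (3), (9) and (10). At this extension $\hat f(x,y)=f(x)$, and

$$
\Lambda_{u,w}(x)-\hat f(x,y)=\sum_ju_jg_j(x)\le0.
$$

So $(MP_k)$ is a QCR. Every point of its relaxation satisfies $\hat f(x,y)\ge\Lambda_{u,w}(x)\ge\gamma$. This proves the first assertion.

For the second, use $v(D)=v(SDP_0)$. The alternative inequality is valid because $f(x)\ge v(SDP_0)$ at every feasible $x$. The third assertion follows from Theorem 3 and Lemma 1. □

**Corollary 1** *Fix $c>0$. Every feasible instance with rational data has a QCR with at most $3n/(c\log n)+6$ constraints whose continuous relaxation is at least as tight as the Lagrangian bound. Apart from the one constraint obtained from $(D)$, it is constructed in polynomial time.*

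*Proof* Take $k=\min\{n,\lceil c\log n\rceil\}$. □

*Remark 1* Further valid quadratic inequalities may be appended to the $g_j$ when $(D)$ is solved. They change only the coefficients of (12). In particular, the SDP+RLT bound of [4] is reached with the same number of constraints.

*Remark 2* For $k=n$, the whole vector $x$ is determined by one key. Let $\varphi$ be the indicator of the infeasible keys. The linear equation $[\varphi]_B(z)=0$ expresses feasibility, and it can be eliminated by substitution. Thus every subset of $\{0,1\}^n$ is described by two convex quadratic inequalities with $O(n2^n)$ continuous variables.

*Example 1* Take the instances of Theorem 1 with $J=n^5$. They have encoding length polynomial in $n$. For large $n$ they are feasible, since the empty set needs only one inequality. Every formulation by quadratic inequalities in the original variables, including that of [21], has at least $(1-o(1))n^5$ constraints. Corollary 1 gives at least the same bound with $O(n/\log n)$ constraints and $n^{O(1)}$ continuous variables.

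## 4 Tightness of the number of constraints

Problem $(MP_k)$ is a linearization of the feasible set in the sense of Definition 1. We now bound the number of constraints in any linearization, allowing arbitrary real coefficients. Linear equations need no separate treatment, since any system of them is equivalent to one convex quadratic inequality.

We use two classical facts.

- **Sign patterns** [19]. If $s\ge m\ge1$, then $s$ real polynomials of degree at most $D\ge1$ in $m$ variables have at most $(22Ds/m)^m$ sign vectors in $\{-,0,+\}^s$. This is Warren's bound for nonzero signs, applied to the $2s$ polynomials obtained by adding and subtracting a small constant.
- **The Sauer–Shelah lemma** [17]. A set $A\subseteq\{0,1\}^n$ *shatters* an index set $I$ if its projection to $I$ is $\{0,1\}^I$. If $A$ shatters no set of more than $d$ indices, then $|A|\le\sum_{i\le d}\binom ni\le(n+1)^d$.

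**Theorem 5** *If $S\subseteq\{0,1\}^n$ has a linearization with $m\ge1$ constraints and $r\ge1$ auxiliary variables, then*

$$
|S|\le\big(400\,r\,(n+1)^9\big)^m\,(n+1)^{2\sqrt n+2}.
$$

*In particular, if $|S|=2^{\Omega(n)}$ and $r=n^{O(1)}$, then $m=\Omega(n/\log n)$.*

*Proof* We may assume $m\le n$, since otherwise the right side exceeds $2^n$. Write

$$
\hat x=(1,x),\qquad \zeta(x)=\big(1,\ x,\ (x_ix_j)_{i<j}\big)\in\mathbb R^N,
$$

where $N=1+n+\binom n2\le(n+1)^2$. We show that the points $\zeta(x)$, $x\in S$, lie near a small number of subspaces of dimension $n+1$, and that each subspace is near few of them.

*Step 1: a family of subspaces.* Write

$$
q_l(x,y)=y^TA_ly+2y^TB_l\hat x+q_l(x,0),\qquad A_l\succeq0.
$$

For $\lambda\in\mathbb R^m_+$, put

$$
y(\lambda,x)=-\Big(I+\sum_l\lambda_lA_l\Big)^{-1}\Big(\sum_l\lambda_lB_l\Big)\hat x .
$$

With $Y=(Y_{ij})_{i<j}$, the vector $\big(\hat x,\,Y(x,y(\lambda,x))\big)$ equals $G(\lambda)\hat x$ for an $N\times(n+1)$ matrix $G(\lambda)$. Its upper block is the identity, so its range $\mathcal V(\lambda)$ has dimension $n+1$.

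Fix $x\in S$ and a solution $y^\circ$ of the constraints at $x$. For $\theta>0$, let $y_\theta$ minimize

$$
\|y\|^2+\theta\sum_l\max\{q_l(x,y),0\}^2 .
$$

Stationarity gives $y_\theta=y(\lambda,x)$ with $\lambda_l=2\theta\max\{q_l(x,y_\theta),0\}$. The minimum is at most $\|y^\circ\|^2$. Hence $y_\theta$ stays bounded as $\theta\to\infty$, and all its limit points satisfy the constraints. By Definition 1, $Y_{ij}(x,y_\theta)\to x_ix_j$. We can therefore choose $\lambda(x)\ge0$ such that

$$
\operatorname{dist}\big(\zeta(x),\mathcal V(\lambda(x))\big)\le\tfrac14. \tag{13}
$$

*Step 2: few subspaces suffice.* The matrix

$$
F(\lambda)=\det\Big(I+\sum_l\lambda_lA_l\Big)\,G(\lambda)
$$

has polynomial entries of degree at most $r$. The orthogonal projector onto $\mathcal V(\lambda)$ is $P(\lambda)=F(F^TF)^{-1}F^T$. Its entries lie in $[-1,1]$. They are ratios of polynomials of degree at most $D=2r(n+1)$, with common denominator $\det(F^TF)$, which is positive on $\mathbb R^m_+$.

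Put $M=4N^2$, and round each entry of $P(\lambda)$ down to a multiple of $1/M$. The rounded matrix is determined by the signs of $N^2(2M+1)\le9(n+1)^8$ polynomials of degree at most $D$. There are therefore at most

$$
\big(22\cdot2r(n+1)\cdot9(n+1)^8\big)^m\le\big(400\,r\,(n+1)^9\big)^m \tag{14}
$$

rounded matrices. Choose one representative subspace for each.

Two projectors with the same rounding differ by at most $N/M$ in operator norm, and $\|\zeta(x)\|\le\sqrt N$. By (13), every $\zeta(x)$ with $x\in S$ is thus within

$$
\tfrac14+\frac{N^{3/2}}M\le\tfrac12
$$

of a representative subspace.

*Step 3: each subspace serves few points.* Let $\mathcal V$ have dimension $n+1$, and let $A$ be the set of binary $x$ with $\operatorname{dist}(\zeta(x),\mathcal V)\le1/2$. Suppose that $A$ shatters a set $I$ of $d$ indices. Project $\mathbb R^N$ onto the $\binom d2$ product coordinates belonging to $I$, and let $\mathcal V'$ be the image of $\mathcal V$.

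For each pair $i<j$ in $I$, some $x\in A$ has ones at $i$ and $j$ and zeros elsewhere in $I$. Its lift $\zeta(x)$ projects to the unit vector of the coordinate $ij$. So every coordinate unit vector is within $1/2$ of $\mathcal V'$, and its orthogonal projection onto $\mathcal V'$ has squared length at least $3/4$. Taking the trace of the projector onto $\mathcal V'$ gives

$$
n+1\ge\dim\mathcal V'\ge\frac34\binom d2 .
$$

This forces $d<2\sqrt n+2$. By the Sauer–Shelah lemma, $|A|\le(n+1)^{2\sqrt n+2}$. Multiplying by (14) completes the proof. □

**Corollary 2** *Let $m^*(n,r)$ be the least number of constraints in a linearization of $\{0,1\}^n$ with at most $r$ auxiliary variables. As $n\to\infty$, uniformly for $n^3\le r\le2^n$,*

$$
m^*(n,r)=\Theta\!\left(\frac n{\log r}\right).
$$

*If also $\log r/\log n\to\infty$ and $\log r=o(n)$, then $m^*(n,r)=(1+o(1))\,n/\log r$.*

*Proof* Theorem 5 gives

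$$
m^*(n,r)\ge\frac{n-(2\sqrt n+2)\log(n+1)}{\log r+9\log(n+1)+9}.
$$

For the upper bound, apply Theorem 2 with $k=\lfloor\log(r/(2n^2+2n))\rfloor$. For large $n$ we have

$$
n\ge k\ge\log r-2\log n-3\ge\tfrac14\log r,
$$

and $m^*(n,r)\le n/k+2$. Both assertions follow. □

*Remark 3* Nonlinear constraints are essential here. Suppose that all $m$ constraints of a linearization of $\{0,1\}^n$ are linear. A change in $y$ that alters no slack cannot alter $Y$, so $Y$ is an affine function of $x$ and the $m$ slacks. The points $(x,(x_ix_j)_{i<j})$ have affine dimension $n+\binom n2$. Hence $m\ge\binom n2$. In contrast, Theorem 2 with $k=1$ uses $n+1$ constraints and $O(n^2)$ variables.

## 5 Concluding remarks

The number of constraints in a QCR that reaches the Lagrangian bound need not grow with the number of constraints in the original problem. With the same binary variables and polynomially many continuous ones, $O(n/\log n)$ convex quadratic inequalities suffice for rational data. Problem $(MP_k)$ has fewer constraints than the reformulation of [21] whenever $J>3\lceil n/k\rceil+2$.

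The result concerns formulation size, and we make no claim about solver performance. The construction uses many continuous variables and coefficients of very different magnitudes. Below the root of a branch-and-bound tree, only the bound supplied by the surrogate is guaranteed. It may be weaker than the bound in [21], where the individual constraints remain available.

Theorem 5 shows that the order $n/\log n$ cannot be improved by linearizing all products with $n^{O(1)}$ variables when the feasible set is exponentially large. Whether some other kind of polynomial-size QCR always achieves $o(n/\log n)$ constraints remains open.
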